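\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Contractibility with a sharp length bound]{Contractibility with a sharp length bound for set optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
This paper studies how far one must travel to pass from one minimal value of a convex problem to another through minimal values. Consider a weakly compact convex set, or a closed convex set in a reflexive space, ordered by a cone with a bounded base. We prove that its set of minimal points, if nonempty, can be contracted within itself so that every point travels at most a constant times its distance from the center. For the $L^1$ norm the constant is $3$, whatever the number of criteria, and it is best possible. We deduce that the sets of $l$-minimal and $u$-minimal values of convexlike set optimization problems are contractible, with the same bound for the mean distance between support functions. Strict convexity, starshapedness of the feasible set and solidity of the cone are not needed. Finally, we apply the results to vector optimization and obtain a sharp quantitative form of Peleg's theorem.}

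\section{Introduction}

The usual reason for studying connectedness and contractibility of solution sets is that a decision maker would like to move from one optimal decision to another without leaving the optimal set. A topological theorem shows that such a move exists. It says nothing about its cost, and the path it provides may have infinite length. The set of minimal values is in general neither convex nor closed, so it is not evident that short paths exist, even for a convex body in $\R^3$.

For vector optimization problems, the qualitative theory is classical. Peleg \cite{Peleg} proved that the efficient point set of a closed convex subset of $\R^m$ is contractible. Luc \cite{Luc85,Luc90} and Zheng \cite{Zheng} treated other cones and infinite dimensional spaces, and Benoist \cite{Benoist} treated finitely many strictly quasiconcave criteria. Makarov and Rachkovski \cite{MR} proved that the efficient set of a compact convex set is arcwise connected when the cone has a strictly positive functional; see also \cite{Ginchev}. Metric information on paths of solutions is available under strong convexity, where one follows the minimizer of a weighted sum as the weights vary \cite{HI,JHC}. For merely convex problems this minimizer can trace a curve of infinite length (Example \ref{ex:sine}). We know of no earlier bound on the length of efficient paths that holds for all convex problems.

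For set optimization problems, Han, Wang and Huang \cite{HWH} and Jim\'enez \cite{Jimenez} obtained connectedness results under strictly natural quasi cone-convexity. Han \cite{Han20,Han22} studied weak $p$-minimal solutions and approximate solutions. Chen and Han \cite{CH} then proved that the $l$-minimal and $u$-minimal solution sets are contractible if the feasible set is compact and starshaped and the objective is cone-continuous and strictly quasi cone-convexlike. All of these results on exact $l$- and $u$-minimal solutions use a strictness assumption, which makes minimal and weak minimal solutions coincide. It already fails for simple linear problems.

In this paper we prove a quantitative contractibility theorem that needs no strictness. Its simplest case is the following. Let $Q\subseteq\R^m$ be closed and convex, and let $b\in Q$ minimize the sum of the coordinates. Then there is a continuous mapping $H:\Min Q\times[0,1]\to\Min Q$ such that $H(x,0)=b$, $H(x,1)=x$ and
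\begin{equation}\label{eq:intro}
\|H(x,s)-H(x,t)\|_1\le 3\,\|x-b\|_1\,|s-t|.
\end{equation}
A set which is starshaped at $b$ has this property with constant $1$. Thus a convex Pareto frontier is starshaped up to a factor $3$, in every dimension. The factor cannot be lowered, even for a triangle in $\R^3$. Theorem \ref{thm:main} gives the result in Banach spaces, for every cone with a bounded base. Since \eqref{eq:intro} is independent of the dimension and holds in $L^1$, it applies to set optimization, where there are infinitely many criteria.

The proof repeatedly cuts a segment in a very uneven ratio and lowers the cut point to a minimal point. Its main step is to find a quantity, formed from supporting functionals, which decays geometrically and pays for all the added length. The other ingredients have known sources. Lowering a point by minimizing a positive functional below it is a standard efficiency test \cite{Benson}. To do this continuously we use the parametric form, due to Georgiev \cite{Georgiev} and Vesel\'y \cite{Vesely}, of the Borwein--Preiss principle \cite{BP}. Lemma \ref{lem:ABB} is a parametric form of the density theorem of Arrow, Barankin and Blackwell \cite{ABB} and Petschke \cite{Petschke}. We prove the versions that we need.

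Section 2 collects notation and two lemmas. Section 3 proves the main theorem for convex sets. Sections 4 and 5 treat $l$-minimal and $u$-minimal solutions of set optimization problems. Section 6 gives the application to vector optimization and shows that the results are sharp.

\section{Preliminaries}

Let $X$ be a normed space, $Y$ a real Banach space with closed unit ball $B_Y$, and $C\ne\{0\}$ a closed, convex and pointed cone in $Y$. The interior of $C$ may be empty. We write $C^*=\{p\in Y^*:p\ge0\text{ on }C\}$ and
$$\Min A=\{a\in A:A\cap(a-C)=\{a\}\},\qquad A\subseteq Y.$$
A set is \emph{boundedly weakly compact} if its intersection with every closed ball is weakly compact. Weakly compact sets, and closed convex subsets of reflexive spaces, have this property.

The cone $C$ has a bounded base if and only if there is $\varphi\in Y^*$ with
\begin{equation}\label{eq:base}
\|c\|\le\varphi(c),\qquad\forall c\in C.
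\end{equation}
This is always so when $\dim Y<\infty$. It is also so for the positive cone of $L^1(\mu)$, with $\varphi(v)=\int v\,d\mu$. Put $\kappa=1+\|\varphi\|$. The function $\|\cdot\|-\varphi$ is $\kappa$-Lipschitz and nonpositive on $C$, so
\begin{equation}\label{eq:base2}
\|v\|\le\varphi(v)+\kappa\dist(v,C),\qquad\forall v\in Y.
\end{equation}

\begin{definition}
Let $(M,d)$ be a metric space, $b\in M$ and $k\ge1$. We call $M$ \emph{$k$-starshaped at $b$} if there is a continuous mapping $H:M\times[0,1]\to M$ such that $H(x,0)=b$, $H(x,1)=x$ and
$$d(H(x,s),H(x,t))\le k\,d(x,b)\,|s-t|,\qquad\forall x\in M,\ s,t\in[0,1].$$
\end{definition}

\begin{remark}
A $k$-starshaped space is contractible. Any two of its points are joined by a path of length at most $2k\operatorname{diam}M$ which depends continuously on the two points.
\end{remark}

We denote the length of a path $\gamma$ by $\len\gamma$.

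\begin{definition}
Let $Z$ be a metric space, $A\subseteq Y$ and $a,b:Z\to A$. A \emph{rectifiable homotopy in $A$ from $a$ to $b$} is a continuous mapping $\Gamma:Z\times[0,1]\to A$ such that $\Gamma(\cdot,0)=a$, $\Gamma(\cdot,1)=b$, and the function $\len\Gamma:z\mapsto\len\Gamma(z,\cdot)$ is finite and continuous.
\end{definition}

\begin{lemma}\label{lem:speed}
If every path $\Gamma(z,\cdot)$ of a rectifiable homotopy is reparametrized on $[0,1]$ with constant speed, the resulting mapping on $Z\times[0,1]$ is continuous.
\end{lemma}

\begin{proof}
Let $\lambda(z,t)$ be the length of $\Gamma(z,\cdot)$ on $[0,t]$. For fixed $t$, the lengths on $[0,t]$ and on $[t,1]$ are lower semicontinuous in $z$, and their sum is continuous. Hence $\lambda(\cdot,t)$ is continuous.

Let $\beta_z:[0,\infty)\to A$ be the arc length parametrization, extended by a constant. It is $1$-Lipschitz and $\beta_z(\lambda(z,t))=\Gamma(z,t)$. Let $z_n\to z$ and $s_n\to s\in[0,\lambda(z,1)]$, and choose $t$ with $s=\lambda(z,t)$. Then
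$$\|\beta_{z_n}(s_n)-\beta_z(s)\|\le|s_n-\lambda(z_n,t)|+\|\Gamma(z_n,t)-\Gamma(z,t)\|\to0.$$
Therefore $(z,t)\mapsto\beta_z(t\lambda(z,1))$ is continuous.
\end{proof}

For nonempty $A,B\subseteq Y$, the lower and upper set less relations \cite{KTH} are
$$A\le^lB\iff B\subseteq A+C,\qquad A\le^uB\iff A\subseteq B-C.$$
If $\intr C\ne\emptyset$, the relations $\ll^l$ and $\ll^u$ are obtained by replacing $C$ with $\intr C$. Let $K\subseteq X$ be nonempty and let $F:K\to2^Y$ have nonempty values. We study the problem
\begin{center}
(SOP)\qquad $\min F(x)$\quad subject to\quad $x\in K$.
\end{center}

\begin{definition}
Let $s\in\{l,u\}$. A point $x_0\in K$ is an \emph{$s$-minimal solution} if $F(x_0)\le^sF(x)$ holds for every $x\in K$ with $F(x)\le^sF(x_0)$. \emph{Weak $s$-minimal solutions} are defined in the same way with $\ll^s$. The two solution sets are denoted by $E_s(F,K)$ and $W_s(F,K)$.
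\end{definition}

The relation $\le^s$ depends only on the sets $F_l(x)=F(x)+C$ and $F_u(x)=F(x)-C$, respectively. We therefore define the set of \emph{$s$-minimal values} by
$$M_s(F,K)=\{F_s(x):x\in E_s(F,K)\},$$
and give it the topology of the Hausdorff distance $d_H$.

\begin{definition}[see \cite{CH}]
Let $s\in\{l,u\}$. The mapping $F$ is
\begin{itemize}
\item[(i)] \emph{$s$-$C$-convexlike} if for all $x_1,x_2\in K$ and $t\in(0,1)$ some $x_3\in K$ satisfies $F(x_3)\le^stF(x_1)+(1-t)F(x_2)$;
\item[(ii)] \emph{strictly quasi $s$-$C$-convexlike} if for all distinct $x_1,x_2\in K$ some $x_3\in K$ and $t\in[0,1]$ satisfy $F(x_3)\ll^stF(x_1)+(1-t)F(x_2)$.
\end{itemize}
\end{definition}

We use the following continuity assumptions.
\begin{itemize}
\item[$(A_l)$] $K$ is compact, every $F_l(x)$ is closed with $d_H(F_l(x),C)<\infty$, and $F_l$ is continuous for $d_H$.
\item[$(A_u)$] $K$ is compact, every $F_u(x)$ is closed and convex with $d_H(F_u(x),-C)<\infty$, and $F_u$ is continuous for $d_H$.
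\end{itemize}

These follow from the assumptions of \cite{CH}, which we recall. A set $A$ is \emph{$C$-convex} if $A+C$ is convex. It is \emph{$C$-compact} if each cover of $A$ by sets $U_\alpha+C$, with $U_\alpha$ open, has a finite subcover. The mapping $F$ is \emph{$C$-continuous} if the following hold for every $x_0\in K$ and every open $V\subseteq Y$. If $F(x_0)\subseteq V$, then $F(x)\subseteq V+C$ for $x$ near $x_0$. If $F(x_0)$ meets $V$, then $F(x)$ meets $V-C$ for $x$ near $x_0$.

\begin{lemma}\label{lem:A}
Let $K$ be compact. If $F$ is $C$-continuous with $C$-compact values, then $(A_l)$ holds. If $F$ is $-C$-continuous with $-C$-convex and $-C$-compact values, then $(A_u)$ holds.
\end{lemma}

\begin{proof}
If $A$ is nonempty and $C$-compact, then $A+C$ is closed and $d_H(A+C,C)<\infty$ \cite{Luc89}. Fix $x_0\in K$ and $\delta>0$. There are $y_1,\dots,y_n\in F(x_0)$ with $F(x_0)\subseteq\bigcup_i(y_i+\delta B_Y+C)$. For $x$ near $x_0$, $C$-continuity gives $F(x)\subseteq F_l(x_0)+\delta B_Y$ and $y_i\in F_l(x)+\delta B_Y$ for all $i$. Hence $d_H(F_l(x),F_l(x_0))\le2\delta$. For the second statement, replace $C$ by $-C$.
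\end{proof}

\section{Contractibility of minimal point sets of convex sets}

Up to and including Proposition \ref{prop:main}, $Q\subseteq Y$ is nonempty, closed and convex, and $\varphi$ satisfies \eqref{eq:base} and is bounded below on $Q$. The letter $Z$ denotes a metric space. Relations between functions on $Z$ are understood pointwise, and we usually omit the argument $z$.

\begin{definition}
A \emph{supported family} on $Z$ is a pair $(a,p)$ of mappings $a:Z\to Q$ and $p:Z\to\varphi+C^*$ such that $a$ is continuous, $\|p\|$ is bounded above by a continuous function, and $p(z)$ attains its minimum over $Q$ at $a(z)$ for every $z$.
\end{definition}

The mapping $p$ need not be continuous. Our first lemma lowers a continuous family of points to a supported family.

\begin{lemma}\label{lem:lower}
Let $y:Z\to Q$ and $\zeta:Z\to(0,\infty)$ be continuous. Then there is a supported family $(m,r)$ such that $c=y-m$ satisfies
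$$\dist(c,C)\le\zeta,\qquad r(c)\le\varphi(c)+\zeta.$$
\end{lemma}

\begin{proof}
Define the positive continuous functions
$$\beta=1+\varphi(y)-\inf_Q\varphi,\qquad N=\kappa+\frac{2\beta}{\zeta},\qquad\varepsilon=\min\Big\{\frac12,\frac{\zeta}{4\beta}\Big\},$$
and put $g_0(a)=\varphi(a)-\inf_Q\varphi+N\dist(y-a,C)$. We choose continuous mappings $m_k:Z\to Q$ and define $g_{k+1}$ inductively, so that
\begin{equation}\label{eq:BP}
g_k(m_k)<\inf_Qg_k+4^{-k}\varepsilon,\qquad g_{k+1}(a)=g_k(a)+2^{-k-1}\varepsilon\|a-m_k\|.
\end{equation}

To see that $m_k$ exists, note that on $Q$ the function $g_k$ is a finite sum of terms $\omega(z)h(z,a)$. Here $\omega$ is positive and continuous, $h\ge0$, and $h(z,\cdot)\to h(z_0,\cdot)$ uniformly as $z\to z_0$. Thus
$$|g_k(z,a)-g_k(z_0,a)|\le o(1)\,\big(1+g_k(z_0,a)\big)$$
uniformly in $a\in Q$, and so $\inf_Qg_k$ is continuous on $Z$. Consequently, near each $z_0$ the inequality in \eqref{eq:BP} is satisfied by a constant point of $Q$. Since $g_k$ is convex in $a$, a partition of unity combines these points into a suitable $m_k$.

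We have $\inf_Qg_{k+1}\le g_{k+1}(m_k)=g_k(m_k)<\inf_Qg_k+4^{-k}\varepsilon$. Therefore
$$2^{-k-1}\varepsilon\|m_{k+1}-m_k\|=g_{k+1}(m_{k+1})-g_k(m_{k+1})\le2\cdot4^{-k}\varepsilon,$$
and $m_k$ converges uniformly to a continuous mapping $m:Z\to Q$. Let $g_\infty=\lim g_k$. For $j\le k$ and $a\in Q$,
$$g_j(m_k)\le g_k(m_k)\le g_\infty(a)+4^{-k}\varepsilon.$$
Letting $k\to\infty$ and then $j\to\infty$ shows that $m$ minimizes $g_\infty$ over $Q$.

Fix $z$, and put $c=y-m$ and $\varrho=\dist(c,C)$. The function $g_\infty-g_0$ is convex and $\varepsilon$-Lipschitz on $Y$, and $\dist(\cdot,C)$ is sublinear. By the sum rule for subdifferentials, there are $\xi,\nu\in Y^*$ with
$$\xi\in C^*,\qquad\|\xi\|\le N,\qquad\xi(c)=-N\varrho,\qquad\|\nu\|\le\varepsilon,$$
such that $r_0=\varphi+\xi+\nu$ attains its minimum over $Q$ at $m$. By \eqref{eq:base}, $r_0\ge(1-\varepsilon)\varphi$ on $C$. Hence $r=r_0/(1-\varepsilon)$ belongs to $\varphi+C^*$. Also $\|r\|\le2(\kappa+N)$, so $(m,r)$ is a supported family.

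Since $y\in Q$, inequality \eqref{eq:base2} gives
$$0\le r_0(c)\le(1+\varepsilon)\varphi(c)-(N-\kappa)\varrho.$$
Thus $\varphi(c)\ge0$. As $\varphi(c)\le\beta$, we obtain $\varrho\le\zeta$ and $r(c)\le(1+4\varepsilon)\varphi(c)\le\varphi(c)+\zeta$.
\end{proof}

The next lemma is the main step of the paper.

\begin{lemma}\label{lem:split}
Let $(a,p)$ and $(b,q)$ be supported families on $Z$, and let $\eta:Z\to(0,\infty)$ be continuous. Then there is a rectifiable homotopy $\Gamma$ in $\Min Q$ from $a$ to $b$ such that
$$\len\Gamma\le\|a-b\|+2q(a-b)+\eta$$
and $\dist(\Gamma(\cdot,t),[a,b]-C)\le\eta$ for all $t\in[0,1]$.
\end{lemma}

\begin{proof}
Choose a continuous $\tau:Z\to(0,\frac12]$ with $\tau\,p(b-a)\le\eta/4$, and put $\zeta_n=4^{-n}\eta/16$.

For each $n\ge0$ we construct a chain of $2^n+1$ supported families, attached to continuous functions $0=t_0<\dots<t_{2^n}=1$ on $Z$. Chain $0$ consists of $(a,p)$ and $(b,q)$. Let $\Gamma_n:Z\times[0,1]\to Q$ be the piecewise affine interpolation of the points of chain $n$ at the times $t_i$. It is a rectifiable homotopy in $Q$.

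Two consecutive members $(a',p')$, $(b',q')$ of a chain form a \emph{link}. To this link we assign the nonnegative numbers
$$G=q'(a'-b'),\qquad E=p'(b'-a'),\qquad S=(1-\tau)G+\tau E.$$

\emph{Step 1: splitting a link.} Choose a continuous $M\ge\kappa$ such that $\|\bar p-\varphi\|\le M$ for all functionals $\bar p$ of chain $n$. For a link of this chain over $[t_i,t_{i+1}]$, apply Lemma \ref{lem:lower} to
$$y=(1-\tau)a'+\tau b',\qquad\zeta=\zeta_n/(2M).$$
Insert the resulting family $(m,r)$ at the time $(1-\tau)t_i+\tau t_{i+1}$. Doing this for every link gives chain $n+1$.

Put $c=y-m$ and $d=\max\{\|c\|,r(c)\}$. Lemma \ref{lem:lower} and \eqref{eq:base2} give $d\le\varphi(c)+\kappa\zeta$. Since $\bar p-\varphi\in C^*$, we also have $\varphi(c)\le\bar p(c)+M\zeta$. Hence
\begin{equation}\label{eq:d}
\dist(c,C)\le\zeta_n,\qquad\bar p(c)\ge d-\zeta_n\quad\text{for all functionals $\bar p$ of chain $n$}.
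\end{equation}

Use the index $1$ for the new link from $a'$ to $m$, and the index $2$ for the new link from $m$ to $b'$. By \eqref{eq:d},
\begin{align}
0\le E_1&=p'(m-a')=\tau E-p'(c)\le\tau E-d+\zeta_n,\label{eq:E1}\\
0\le G_2&=q'(m-b')=(1-\tau)G-q'(c)\le(1-\tau)G-d+\zeta_n.\label{eq:G2}
\end{align}
Moreover,
\begin{equation}\label{eq:mid}
(1-\tau)G_1+\tau E_2=(1-\tau)r(a'-m)+\tau r(b'-m)=r(c)\le d.
\end{equation}
Add $\tau$ times \eqref{eq:E1} and $1-\tau$ times \eqref{eq:G2} to \eqref{eq:mid}. The terms containing $d$ cancel, and
$$S_1+S_2\le\tau^2E+(1-\tau)^2G+\zeta_n.$$
Adding instead $1-\tau$ times \eqref{eq:E1} to $\tau$ times \eqref{eq:G2} gives
$$d\le\tau(1-\tau)(E+G)+\zeta_n.$$
Since $\tau\le1-\tau$, the last two inequalities imply
\begin{equation}\label{eq:key}
S_1+S_2\le(1-\tau)S+\zeta_n,\qquad d+S_1+S_2\le S+2\zeta_n.
\end{equation}

\emph{Step 2: convergence and length.} Let $\Sigma_n$ and $D_n$ be the sums of $S$ and of $d$ over the $2^n$ links of chain $n$. By \eqref{eq:key},
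$$\Sigma_{n+1}\le(1-\tau)\Sigma_n+2^{-n}\eta/16,\qquad D_n+\Sigma_{n+1}\le\Sigma_n+2^{-n}\eta/8.$$
The first inequality gives $\Sigma_n\le(1-\tau)^n\Sigma_0+n(1-\tau)^{n-1}\eta/16$. Since $\Sigma_0$ is locally bounded, $\Sigma_n\to0$ locally uniformly on $Z$. The second inequality gives
\begin{equation}\label{eq:tail}
\sum_{k\ge n}D_k\le\Sigma_n+2^{-n}\eta/4.
\end{equation}

On the interval of a link, $\Gamma_n-\Gamma_{n+1}$ is the vector $c$ multiplied by a tent function of height one. So $\Gamma_n-\Gamma_{n+1}$ has supremum norm at most $D_n$ and length at most $2D_n$. By \eqref{eq:tail}, $\Gamma_n$ converges locally uniformly to a continuous mapping $\Gamma$ with values in $Q$, and $\len(\Gamma-\Gamma_n)\to0$ locally uniformly. Thus $\Gamma$ is a rectifiable homotopy from $a$ to $b$, and
$$\len\Gamma\le\|a-b\|+2\Sigma_0+\eta/2\le\|a-b\|+2q(a-b)+\eta.$$
By \eqref{eq:d} we also have $\dist(\Gamma_0-\Gamma,C)\le\sum_n\zeta_n\le\eta$, which is the second estimate of the lemma.

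\emph{Step 3: minimality.} Since $\Min Q$ need not be closed, this requires a separate argument. Fix $z$ and $t$, and let $x=\Gamma(z,t)$. Suppose that $x-v\in Q$ with $v\in C$.

Take a link $(a',p')$, $(b',q')$ of chain $n$ whose interval contains $t$. Then $q'(\Gamma_n(z,t)-b')\le G\le2\Sigma_n$. The functional $q'$ belongs to every later chain, so \eqref{eq:d} gives
$$q'(\Gamma_{k+1}(z,t))\le q'(\Gamma_k(z,t))+\zeta_k,\qquad\forall k\ge n.$$
As $q'(x-v)\ge q'(b')$, it follows that
$$\|v\|\le q'(v)\le q'(x-b')\le2\Sigma_n+\sum_{k\ge n}\zeta_k.$$
Letting $n\to\infty$, we get $v=0$. Hence $x\in\Min Q$.
\end{proof}

\begin{lemma}\label{lem:ABB}
Let $Q$ be boundedly weakly compact, let $Z\subseteq\Min Q$, and let $\delta:Z\to(0,\infty)$ be continuous. Then there is a supported family $(m,r)$ on $Z$ such that, at every $x\in Z$,
$$\|x-m\|\le\delta,\qquad r(x-m)\le\delta.$$
\end{lemma}

\begin{proof}
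We first claim that if $x\in\Min Q$, $m_k\in Q$ and $\dist(x-m_k,C)\to0$, then $m_k\to x$. By \eqref{eq:base2} and the lower bound for $\varphi$, the sequence is bounded. Each weak cluster point lies in $Q\cap(x-C)=\{x\}$, so $m_k\to x$ weakly. Then $\varphi(x-m_k)\to0$, and \eqref{eq:base2} proves the claim.

By the claim, each point of $Z$ has a neighborhood $U$ and a constant $\zeta>0$ such that, for $x\in U$, we have $\zeta\le\delta(x)/2$ and
$$m\in Q,\quad\dist(x-m,C)\le\zeta\quad\Longrightarrow\quad\|x-m\|\le\delta(x)/(2\kappa).$$
Both properties persist when $\zeta$ is decreased. Hence a partition of unity gives a continuous function $\zeta>0$ which has them on all of $Z$. Now apply Lemma \ref{lem:lower} with $y(x)=x$.
\end{proof}

The length bound in Lemma \ref{lem:split} does not involve $p$. This allows us to reach minimal points which have no supporting functional in $\varphi+C^*$.

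\begin{proposition}\label{prop:main}
Let $Q$ be boundedly weakly compact, and let $q\in\varphi+C^*$ attain its minimum over $Q$ at $b$. Let $Z\subseteq\Min Q$ and let $\eta:Z\to(0,\infty)$ be continuous. Then there is a continuous mapping $H:Z\times[0,1]\to\Min Q$ such that $H(x,0)=b$, $H(x,1)=x$ and
\begin{gather*}
\|H(x,s)-H(x,t)\|\le\big(\|x-b\|+2q(x-b)+\eta(x)\big)|s-t|,\\
\dist(H(x,t),[b,x]-C)\le\eta(x)
\end{gather*}
for all $x\in Z$ and $s,t\in[0,1]$.
\end{proposition}

\begin{proof}
Put $\eta_n=2^{-n}\eta/7$ and $(y_0,q_0)=(b,q)$. Given the supported family $(y_n,q_n)$, choose a continuous $M_n\ge\max\{1,\|q_n\|\}$. Lemma \ref{lem:ABB} gives a supported family $(y_{n+1},q_{n+1})$ with
$$\|x-y_{n+1}\|\le\eta_{n+1}/M_n,\qquad q_{n+1}(x-y_{n+1})\le\eta_{n+1}.$$
Apply Lemma \ref{lem:split} from $y_{n+1}$ to $y_n$ with the error $\eta_{n+1}$, and reverse time. We obtain a rectifiable homotopy $\Gamma^n$ in $\Min Q$ from $y_n$ to $y_{n+1}$ such that
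\begin{align*}
\len\Gamma^n&\le\|y_{n+1}-y_n\|+2q_n(y_{n+1}-y_n)+\eta_{n+1}\\
&\le\|x-y_n\|+2q_n(x-y_n)+2\eta_n.
\end{align*}
Thus $\len\Gamma^0\le\|x-b\|+2q(x-b)+2\eta_0$, and $\Gamma^0$ stays within distance $2\eta_1$ of $[b,x]-C$. For $n\ge1$ we have $\len\Gamma^n\le5\eta_n$, and $\Gamma^n$ stays within distance $6\eta_n\le\eta$ of $x$.

Run $\Gamma^n$ on the interval $[1-2^{-n},1-2^{-n-1}]$, and assign the value $x$ at time $1$. By these estimates the resulting mapping is continuous, and its length $\sum_n\len\Gamma^n$ converges locally uniformly. So it is a rectifiable homotopy in $\Min Q$, of length at most $\|x-b\|+2q(x-b)+7\eta_0$. Lemma \ref{lem:speed} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $Q\subseteq Y$ be convex and boundedly weakly compact. Assume that $\varphi\in Y^*$ satisfies \eqref{eq:base} and attains its minimum over $Q$ at $b$.
\begin{itemize}
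\item[(i)] For every $\varepsilon>0$ there is a continuous mapping $H:\Min Q\times[0,1]\to\Min Q$ such that $H(x,0)=b$, $H(x,1)=x$ and
\begin{gather*}
\|H(x,s)-H(x,t)\|\le\big((1+\varepsilon)\|x-b\|+2\varphi(x-b)\big)|s-t|,\\
\dist(H(x,t),[b,x]-C)\le\varepsilon\|x-b\|.
\end{gather*}
In particular, $\Min Q$ is $(1+2\|\varphi\|+\varepsilon)$-starshaped at $b$.
\item[(ii)] If every $v\in Y$ with $\varphi(v)=\|\varphi\|\,\|v\|$ belongs to $C$, then $\Min Q$ is $(1+2\|\varphi\|)$-starshaped at $b$.
\item[(iii)] If $Y=L^1(\mu)$ with its positive cone and $\varphi(v)=\int v\,d\mu$, then $\Min Q$ is $3$-starshaped at $b$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:base}, $b\in\Min Q$. Apply Proposition \ref{prop:main} with $q=\varphi$ and $Z=\Min Q\setminus\{b\}$. For (i), take $\eta(x)=\varepsilon\|x-b\|$. For (ii), take
$$\eta(x)=2\big(\|\varphi\|\,\|x-b\|-\varphi(x-b)\big).$$
This is positive on $Z$, because the minimality of $x$ implies $x-b\notin C$.

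In both cases put $H(b,t)=b$. Since $\|H(x,t)-b\|$ is at most a constant times $\|x-b\|$, the extended mapping is continuous. Part (iii) is a special case of (ii).
\end{proof}

A suitable center exists as soon as there is a minimal point, and there is also a local statement.

\begin{theorem}\label{thm:local}
Let $C$ have a bounded base. Let $Q\subseteq Y$ be convex and boundedly weakly compact, with $\Min Q\ne\emptyset$.
\begin{itemize}
\item[(i)] There are $\varphi$ and $b$ as in Theorem \ref{thm:main}. Hence $\Min Q$ is $k$-starshaped for some $k$.
\item[(ii)] For every $x_0\in\Min Q$ and $\varepsilon>0$, some neighborhood of $x_0$ in $\Min Q$ can be contracted within $\Min Q$ along paths of length at most $\varepsilon$.
\end{itemize}
Consequently, the path length metric of $\Min Q$ is finite and induces the norm topology.
\end{theorem}

\begin{proof}
(i) Let $\varphi_0$ satisfy \eqref{eq:base}, let $B=\{c\in C:\varphi_0(c)=1\}$ and let $x\in\Min Q$. The bounded closed convex set $x-B$ does not meet $Q$. By bounded weak compactness, it has positive distance from $Q$. So there is $\psi\in Y^*$ with
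$$\inf_Q\psi\ge1+\sup_{x-B}\psi.$$
Since $x\in Q$, we get $\psi(c)\ge1\ge\|c\|$ for $c\in B$. Thus $\psi$ satisfies \eqref{eq:base} and is bounded below on $Q$. Lemma \ref{lem:lower}, applied to $\psi$ and a one-point space $Z$, gives $\varphi\in\psi+C^*$ which attains its minimum over $Q$.

(ii) With this $\varphi$, Lemma \ref{lem:ABB} gives $q\in\varphi+C^*$ and a minimizer $m$ of $q$ over $Q$ such that $\|x_0-m\|+2q(x_0-m)<\varepsilon/2$. This inequality persists in a neighborhood $Z$ of $x_0$ in $\Min Q$. Apply Proposition \ref{prop:main} with the center $m$ and $\eta=\varepsilon/2$.
\end{proof}

\section{Contractibility of $l$-minimal value sets and solution sets}

We first transfer Theorem \ref{thm:main} to an arbitrary family of criteria. Let $K$ be compact and let $T$ be a nonempty set. Let $B(T)$ be the space of bounded real functions on $T$, with the supremum norm and the pointwise order. A mapping $f:K\to B(T)$ is \emph{convexlike} if the set $f(K)+B(T)_+$ is convex.

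\begin{definition}
Let $f:K\to B(T)$ be continuous. A probability measure $\mu$ on some $\sigma$-algebra of subsets of $T$ is \emph{admissible for $f$} if every $f(x)$ is measurable, and if $f(x)\le f(x')$ holds everywhere whenever it holds $\mu$-almost everywhere.
\end{definition}

\begin{remark}
Admissible measures always exist. Indeed, the functions $x\mapsto f(x)(\theta)$, $\theta\in T$, form a subset of the separable space of continuous functions on $K$. If $\theta_1,\theta_2,\dots$ give a dense sequence in this subset, then $\sum_j2^{-j}\delta_{\theta_j}$ is admissible. If $T$ is a metric space and every $f(x)$ is continuous on $T$, then every Borel probability measure with full support is admissible.
\end{remark}

\begin{lemma}\label{lem:transfer}
Let $f:K\to B(T)$ be continuous and convexlike, and let $\mu$ be admissible for $f$. Then the $L^1(\mu)$ distance is a metric on $f(K)$ which induces the topology of $B(T)$. If $x_0$ minimizes $\int f(x)\,d\mu$ over $K$, then $\Min f(K)$ is $3$-starshaped at $f(x_0)$ for this metric.
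\end{lemma}

\begin{proof}
The natural mapping from the compact set $f(K)$ to $L^1(\mu)$ is continuous, and it preserves and reflects the order. So it is a homeomorphism onto its image, with which we identify $f(K)$.

Let $Q$ be the closed convex hull of $f(K)$ in $L^1(\mu)$. It is compact. The set $f(K)+L^1(\mu)_+$ is closed and convex, so
$$f(K)\subseteq Q\subseteq f(K)+L^1(\mu)_+.$$
It follows that $\Min Q=\Min f(K)$ and that $f(x_0)$ minimizes the integral over $Q$. Now use Theorem \ref{thm:main} (iii).
\end{proof}

\begin{lemma}\label{lem:strict}
Let $f:K\to B(T)$ be continuous. Assume that for all distinct $x_1,x_2\in K$ there are $x_3\in K$, $t\in[0,1]$ and a constant $\delta>0$ such that
\begin{equation}\label{eq:strict}
f(x_3)+\delta\le tf(x_1)+(1-t)f(x_2).
\end{equation}
Then $f$ is convexlike, and it maps $f^{-1}(\Min f(K))$ homeomorphically onto $\Min f(K)$.
\end{lemma}

\begin{proof}
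The set $A=f(K)+B(T)_+$ is closed. If it is not convex, some nondegenerate segment $[v_1,v_2]$ meets $A$ exactly in its endpoints. Choose $x_i$ with $f(x_i)\le v_i$. If $x_1=x_2$, the whole segment lies in $A$. If $x_1\ne x_2$, then by \eqref{eq:strict} the segment contains an interior point of $A$. Both cases are impossible, so $A$ is convex.

By \eqref{eq:strict}, a value taken at two distinct points is not minimal. So the restriction in the statement is a continuous bijection. It is closed, being the restriction of a closed mapping to a full preimage.
\end{proof}

Let $T_C=\{\theta\in C^*:\|\theta\|=1\}$. Under $(A_l)$, the formula
$$f_l(x)(\theta)=\inf_{y\in F(x)}\theta(y)$$
defines a continuous mapping $f_l:K\to B(T_C)$. Clearly $F(x)\le^lF(x')$ implies $f_l(x)\le f_l(x')$. If $F_l(x)$ and $F_l(x')$ are convex, the separation theorem gives the converse, as well as H\"ormander's formula \cite{Hormander}
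\begin{equation}\label{eq:Hor}
d_H(F_l(x),F_l(x'))=\|f_l(x)-f_l(x')\|_\infty.
\end{equation}
For a measure $\mu$ admissible for $f_l$, we define the mean distance
$$d_\mu(F_l(x),F_l(x'))=\int_{T_C}|f_l(x)-f_l(x')|\,d\mu.$$
Note that $d_\mu\le d_H$.

\begin{theorem}\label{thm:l}
Assume that $(A_l)$ holds and that $F$ is $l$-$C$-convexlike. Let $\mu$ be admissible for $f_l$. Then $d_\mu$ is a metric on $M_l(F,K)$ which induces the Hausdorff topology. Some $x_0\in E_l(F,K)$ minimizes $\int f_l(x)\,d\mu$ over $K$, and for each such $x_0$ the space $(M_l(F,K),d_\mu)$ is $3$-starshaped at $F_l(x_0)$. In particular, $M_l(F,K)$ is contractible.
\end{theorem}

\begin{proof}
By $(A_l)$, the sets $\{x'\in K:F(x')\le^lF(x)\}$ are compact. Zorn's lemma therefore gives, for every $x\in K$, a point $\hat x\in E_l(F,K)$ with $F(\hat x)\le^lF(x)$. Applying this to a minimizer of $\int f_l(x)\,d\mu$ shows that $x_0$ exists.

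Next, minimal values are convex. Let $x\in E_l(F,K)$ and $t\in(0,1)$. Convexlikeness gives $x_3$ with
$$F(x)\subseteq tF(x)+(1-t)F(x)\subseteq F_l(x_3).$$
By minimality $F_l(x_3)\subseteq F_l(x)$, and so $F_l(x)$ is convex.

We show that $f_l(E_l(F,K))=\Min f_l(K)$. If $f_l(x)$ is minimal, then $f_l(x)=f_l(\hat x)$. Conversely, let $x\in E_l(F,K)$ and $f_l(z)\le f_l(x)$. Then $f_l(\hat z)\le f_l(x)$. Both values are convex, so $F(\hat z)\le^lF(x)$. By minimality, $f_l(x)=f_l(\hat z)\le f_l(z)$. Thus $f_l(x)$ is minimal.

By \eqref{eq:Hor}, $F_l(x)\mapsto f_l(x)$ is an isometry from $(M_l(F,K),d_H)$ onto $\Min f_l(K)$. Finally, $f_l$ is convexlike because $F$ is $l$-$C$-convexlike. The result follows from Lemma \ref{lem:transfer}.
\end{proof}

\begin{remark}
Without strictness the theorem has to be stated for values, since $E_l(F,K)$ itself may fail to be arcwise connected (Example \ref{ex:sine}).
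\end{remark}

Under the strictness assumption of \cite{CH}, the contraction can be carried out in the decision space. The values need not be convex here, so we use a nonlinear scalarizing function as in \cite{HR}. For $e\in\intr C$, put
$$\phi_A(y)=\inf\{t\in\R:y+te\in A+C\},\qquad g(x)=\phi_{F(x)}-\phi_{\{0\}}.$$

\begin{theorem}\label{thm:lstrict}
Let $\intr C\ne\emptyset$ and let $K$ be compact. Assume that $F$ is $C$-continuous and strictly quasi $l$-$C$-convexlike, with $C$-compact values. Then $g:K\to B(Y)$ is continuous. For every $\mu$ admissible for $g$, the distance $\|g(x)-g(x')\|_{L^1(\mu)}$ is a metric on $E_l(F,K)=W_l(F,K)$ which induces the topology of $X$. For this metric, $E_l(F,K)$ is $3$-starshaped at every minimizer of $\int g(x)\,d\mu$ over $K$.
\end{theorem}

\begin{proof}
The equality $E_l(F,K)=W_l(F,K)$ is \cite[Lemma 2.3]{CH}, and $(A_l)$ holds by Lemma \ref{lem:A}. Choose $\rho>0$ with $\rho e+B_Y\subseteq C$. Then $\phi_{\{0\}}$ is finite, and $\phi_A\le\phi_{A'}+\rho\,d_H(A+C,A'+C)$ for all nonempty $A,A'$ for which this distance is finite. So $g$ maps $K$ continuously into $B(Y)$.

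Since $F_l(x)=\{y:\phi_{F(x)}(y)\le0\}$, we have $g(x)\le g(x')$ if and only if $F(x)\le^lF(x')$. Hence $E_l(F,K)=g^{-1}(\Min g(K))$.

Let $x_1\ne x_2$, and choose $x_3$ and $t$ such that
$$D:=tF(x_1)+(1-t)F(x_2)\subseteq F(x_3)+\intr C.$$
The open sets $O_n=F(x_3)+e/n+\intr C$ increase and cover $D$. Each pair $(y_1,y_2)\in F(x_1)\times F(x_2)$ has open neighborhoods $U_1,U_2$ with $t(U_1+C)+(1-t)(U_2+C)\subseteq O_n$ for some $n$. Using the $C$-compactness first of $F(x_2)$ and then of $F(x_1)$, we find one $n$ with $D\subseteq O_n$. Consequently,
$$\phi_{F(x_3)}+1/n\le\phi_D\le t\phi_{F(x_1)}+(1-t)\phi_{F(x_2)}.$$
Thus $g$ satisfies \eqref{eq:strict}, and Lemmas \ref{lem:strict} and \ref{lem:transfer} apply.
\end{proof}

\begin{remark}
Theorem \ref{thm:lstrict} contains \cite[Theorem 3.1]{CH}, where $K$ is also assumed to be starshaped and the conclusion is contractibility alone.
\end{remark}

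\section{Contractibility of $u$-minimal value sets and solution sets}

Under $(A_u)$, define the continuous mapping $f_u:K\to B(T_C)$ by
$$f_u(x)(\theta)=\sup_{y\in F(x)}\theta(y).$$
For $\mu$ admissible for $f_u$, put $d_\mu(F_u(x),F_u(x'))=\int|f_u(x)-f_u(x')|\,d\mu$. The sets $F_u(x)$ are closed and convex, so the separation theorem gives
\begin{equation}\label{eq:u}
\begin{gathered}
F(x)\le^uF(x')\iff f_u(x)\le f_u(x'),\\
d_H(F_u(x),F_u(x'))=\|f_u(x)-f_u(x')\|_\infty.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:u}
Assume that $(A_u)$ holds and that $F$ is $u$-$C$-convexlike. Let $\mu$ be admissible for $f_u$, and let $x_0$ minimize $\int f_u(x)\,d\mu$ over $K$. Then $d_\mu$ is a metric on $M_u(F,K)$ which induces the Hausdorff topology, and $(M_u(F,K),d_\mu)$ is $3$-starshaped at $F_u(x_0)$. In particular, $M_u(F,K)$ is contractible.
\end{theorem}

\begin{proof}
By \eqref{eq:u}, $E_u(F,K)=f_u^{-1}(\Min f_u(K))$, and $F_u(x)\mapsto f_u(x)$ is an isometry from $(M_u(F,K),d_H)$ onto $\Min f_u(K)$. Since $F$ is $u$-$C$-convexlike, $f_u$ is convexlike. Apply Lemma \ref{lem:transfer}.
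\end{proof}

The next result is the corresponding quantitative form of \cite[Theorem 4.1]{CH}.

\begin{theorem}
Let $\intr C\ne\emptyset$ and let $K$ be compact. Assume that $F$ is $-C$-continuous and strictly quasi $u$-$C$-convexlike, with $-C$-convex and $-C$-compact values. Let $\mu$ and $x_0$ be as in Theorem \ref{thm:u}. Then $d_\mu(F_u(x),F_u(x'))$ is a metric on $E_u(F,K)=W_u(F,K)$ which induces the topology of $X$. For this metric, $E_u(F,K)$ is $3$-starshaped at $x_0$.
\end{theorem}

\begin{proof}
The two solution sets are equal by \cite[Lemma 2.4]{CH}, and $(A_u)$ holds by Lemma \ref{lem:A}. Choose $e$ with $e+B_Y\subseteq C$, so that $\theta(e)\ge1$ for $\theta\in T_C$. For $x_1\ne x_2$, the strictness assumption and the $-C$-compactness of the values give $x_3$, $t$ and $n$ such that
$$F(x_3)\subseteq tF(x_1)+(1-t)F(x_2)-e/n-\intr C.$$
Hence $f_u$ satisfies \eqref{eq:strict} with $\delta=1/n$. The result follows from \eqref{eq:u} and Lemmas \ref{lem:strict} and \ref{lem:transfer}.
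\end{proof}

Although $d_\mu$ and $d_H$ give the same topology, no length bound holds for $d_H$, even when $Y$ is finite dimensional.

\begin{example}\label{ex:Haus}
Let $K=[0,1]$, $Y=\R^4$ with the Euclidean norm, and $C=\R^4_+$. Consider the convex functions
\begin{equation}\label{eq:lambda}
\lambda_1(t)=t,\qquad\lambda_2(t)=1-t,\qquad\lambda_j(t)=\max\{1-2^jt,0\}\quad(j\ge3).
\end{equation}
Let $r_j=\rho j^{-1/2}$. Since $\sum_jj^{-3/2}<\infty$, for small $\rho\in(0,1)$ the spherical caps of angular radii $r_j$ have total area less than that of $T_C$. So we can choose $\theta_1,\theta_2,\ldots\in T_C$ successively, such that the angle between $\theta_i$ and $\theta_j$ is at least $r_i$ whenever $i<j$. Put $h_j=1/\cos r_j-1\ge\rho^2/(2j)$ and
$$F(t)=\conv\big(B_Y\cup\{(1+h_j\lambda_j(t))\theta_j:j\ge1\}\big).$$
As $h_j\to0$, the values are compact and $F$ is Hausdorff continuous. For $\theta\in T_C$, the function
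$$f_u(t)(\theta)=\max\Big\{1,\ \sup_j(1+h_j\lambda_j(t))\langle\theta,\theta_j\rangle\Big\}$$
is convex in $t$, so $F$ is $u$-$C$-convexlike.

By the choice of the angles, $f_u(t)(\theta_j)=1+h_j\lambda_j(t)$. The cases $j=1,2$ show that distinct points of $K$ have incomparable values. Thus $M_u(F,K)$ is an arc parametrized by $t$. The values at $2^{-j-1}$ and $2^{-j}$ have Hausdorff distance at least $h_j/2$ for $j\ge3$, and $\sum_jh_j=\infty$. Hence every path in $M_u(F,K)$ from $F_u(0)$ to $F_u(1)$ has infinite Hausdorff length.
\end{example}

\section{An application to vector optimization problems}

Let $K$ be a nonempty set and $f:K\to Y$. We consider the problem
\begin{center}
(VOP)\qquad $\min f(x)$\quad subject to\quad $x\in K$.
\end{center}
Its efficient frontier is $P=\Min f(K)$, and its efficient solution set is $E(f,K)=f^{-1}(P)$.

\begin{theorem}\label{thm:vop}
Let $C$ have a bounded base and let $f(K)+C$ be convex. Assume that $f(K)$ is weakly compact, or that $Y$ is reflexive and $f(K)+C$ is closed. If $P\ne\emptyset$, then $P$ is $k$-starshaped for some $k$, and its path length metric is finite and induces the norm topology. Moreover:
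\begin{itemize}
\item[(i)] Let $Y=\R^m$ and $C=\R^m_+$, and let $x_0$ minimize $f_1+\dots+f_m$. Then $P$ is $3$-starshaped at $f(x_0)$ for the norm $\|\cdot\|_1$, and $(1+2\sqrt m)$-starshaped at $f(x_0)$ for the Euclidean norm.
\item[(ii)] Let $Y$ be the space of symmetric $m\times m$ matrices and $C$ the positive semidefinite cone, and let $x_0$ minimize the trace of $f$. Then $P$ is $3$-starshaped at $f(x_0)$ for the trace norm.
\end{itemize}
\end{theorem}

\begin{proof}
If $f(K)$ is weakly compact, then $f(K)+C$ is closed, and the closed convex hull $Q$ of $f(K)$ is weakly compact by Krein's theorem. In the reflexive case put $Q=f(K)+C$. In both cases $f(K)\subseteq Q\subseteq f(K)+C$, so $\Min Q=P$. The first assertion follows from Theorem \ref{thm:local}. Parts (i) and (ii) follow from Theorem \ref{thm:main} (ii), where $\varphi$ is the sum of the coordinates or the trace.
\end{proof}

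\begin{remark}
For $Y=\R^m$ and $C=\R^m_+$, Theorems \ref{thm:main} and \ref{thm:local} apply to every closed convex set with a minimal point, bounded or not. So they strengthen the contractibility theorem of Peleg \cite{Peleg} under its original assumptions.
\end{remark}

We close with three examples which show that the results are sharp.

\begin{example}
The constant $3$ is best possible. Let $0<\varepsilon<1/2$, $K=[0,1]$, $C=\R^3_+$ and
$$f(t)=\big(t,\ -\varepsilon t,\ \max\{-(1-2\varepsilon)t,\ (t-1)/\varepsilon\}\big).$$
All coordinates are convex, and the first two show that every $t$ is efficient. So $P=f([0,1])$, which consists of two sides of a triangle. The sum of the coordinates is at least $\varepsilon t$, so it is minimized only at $f(0)=0$.

Every path in $P$ from $f(0)$ to $f(1)$ passes through $f(1-\varepsilon)$. Its $\|\cdot\|_1$-length is therefore at least
$$1+\varepsilon+2(1-\varepsilon)(1-2\varepsilon),$$
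while $\|f(1)-f(0)\|_1=1+\varepsilon$. The ratio tends to $3$ as $\varepsilon\to0$.

Taking $F(t)=\{f(t)\}$ and the uniform measure on the three coordinate functionals shows that $3$ is also best possible in Theorems \ref{thm:l} and \ref{thm:u}.
\end{example}

\begin{example}
The bounded base cannot be omitted. Let $Y=\ell^2$ with its positive cone, $K=[0,1]$ and $f(t)=(\lambda_j(t)/j)_{j\ge1}$, with $\lambda_j$ as in \eqref{eq:lambda}. Then $f$ is continuous, $f(K)+C$ is convex, and $P$ is the arc $f([0,1])$. For $j\ge3$ we have $\|f(2^{-j-1})-f(2^{-j})\|\ge1/(2j)$. So no rectifiable path in $P$ joins $f(0)$ to $f(1)$.
\end{example}

\begin{example}\label{ex:sine}
The frontier cannot be replaced by the solution set. Let $\Sigma$ be the closure of
$$\{(t,(1-t)^2,\sin(1/t)):0<t\le1\}.$$
Let $K=\conv\Sigma$, $f(x)=(x_1,x_2)$ and $C=\R^2_+$. Then $P$ is the arc $\{(t,(1-t)^2):0\le t\le1\}$, all of whose points are extreme in $f(K)$. Hence $E(f,K)=\Sigma$, which is not arcwise connected.

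The same set shows why moving the weights of a linear scalarization along a segment does not prove Theorem \ref{thm:main}. Order $\R^3$ by a sufficiently thin cone around $(1,1,0)$ and take $Q=\conv\Sigma$. The weights $(s,1,0)$, $0\le s\le2$, are all strictly positive on this cone. For $s<2$, their unique minimizer over $Q$ is the point of $\Sigma$ with $t=1-s/2$. This point traces a curve of infinite length as $s\to2$.
\end{example}

\end{document}
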